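\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SE}{\mathscr E}
\newcommand{\SG}{\mathscr G}
\newcommand{\Xt}{X^{\tau}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Prediction in Lie groups: a short proof of the small-time
expansions of the barycenter and the covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Prediction in Lie groups: a short proof}
\institute{}
\maketitle

\begin{abstract}
Consider a diffusion in a Lie group with smooth drift and left-invariant
noise, started at the identity and stopped on leaving a relatively compact
set where the group logarithm is available. Arnaudon, B\'en\'efice and
Giremus expanded the time derivatives of its exponential barycenter and of
its error covariance, with remainder $O(t^2)$ as $t\to0$. We give a short
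proof from Dynkin's formula and the Baker--Campbell--Hausdorff formula. It
also shows that the triple bracket in the equation for the barycenter can be
dropped in every Lie group.
\keywords{Filtering \and Lie groups \and Exponential barycenter \and
Fr\'echet mean \and Dynkin's formula}
\end{abstract}

\section{Introduction}

A continuous-time filter has to carry an estimate and its covariance from one
measurement to the next. In a Lie group, this is often done by assuming that
the state has a concentrated Gaussian law \cite{BMAG}. Arnaudon, B\'en\'efice
and Giremus \cite{ABG} dispense with this assumption. Their main result,
\cite[Theorem~2]{ABG}, is a closed differential system for the barycenter and
the covariance of a stopped diffusion issued from the identity, valid up to
$O(t^2)$. Its proof starts from an implicit equation for the error process,
converts it to It\^o form, and solves for the martingale part and the drift by
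repeated substitution. Maximal moment inequalities and an exponential bound
on the exit time give a remainder $O(t^{3/2})$, which is then improved by
appealing to smoothness in time.

The closest other work is that of Ye, Jayaraman and Chirikjian \cite{YJC};
see also \cite{YC}. On unimodular matrix groups, they recenter the
Fokker--Planck equation at the mean, obtain exact moment equations, and
truncate them at second order. They do not estimate the truncation error.

Here we prove \cite[Theorem~2]{ABG} without computing the stochastic
differential of the error. Like \cite{YJC}, we begin with exact moment
equations. Two applications of Dynkin's formula then show that the mean of a
smooth function of the error depends, up to $O(t^2)$, only on its constant and
quadratic terms. This one lemma replaces all the estimates listed above, and
the required terms are read off the Baker--Campbell--Hausdorff (BCH) formula.
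Both tools are classical. Iterating Dynkin's formula is the Taylor moment
expansion of Euclidean statistics and filtering \cite{FZ,ZKHS}, and the BCH
formula is used to propagate covariances in \cite{WC,BF}. No result of
\cite{ABG} or \cite{YJC} is assumed.

Section~\ref{S2} fixes the setting. Section~\ref{S3} constructs the barycenter
and states the expansions, which are proved in Section~\ref{S4}.
Section~\ref{S5} concludes.

\section{Prerequisites: barycenters and the BCH formula}\label{S2}

Throughout, $G$ is a finite-dimensional Lie group, $e$ its identity, $\SG$ its
Lie algebra and $\exp$ the group exponential. Fix a relatively compact open
neighborhood $B$ of $e$ such that $\exp$ has a smooth right inverse $\log$ on
$B^{-1}B$, with $\log e=0$, and put
\[
\ell(g,x)=\log(g^{-1}x).
\]
In \cite{ABG}, $B$ is a regular geodesic ball and this map is written
$\log(g,x)$. We call \emph{test function} a vector-valued function $F(g,x)$
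that is smooth near $B\times\bar B$. Since $B$ is open, we have
$B^{-1}\bar B=B^{-1}B$, so $\ell$ is a test function.

\begin{definition}[see \cite{EM}]
An exponential barycenter of a $\bar B$-valued random variable $X$ is a point
$g\in B$ such that $\EE\,\ell(g,X)=0$.
\end{definition}

For $u,v\in\SG$, set $k(u,v)=[[[u,v],v],u]$. The BCH formula
\cite[Sect.~2.15]{V} gives the Taylor expansion
\begin{equation}\label{BCH}
\begin{split}
\log(\exp v\exp u)={}&v+u+\tfrac12[v,u]+\tfrac1{12}[v,[v,u]]
+\tfrac1{12}[u,[u,v]]\\
&+\tfrac1{24}k(u,v)+O\big((|u|+|v|)^5\big).
\end{split}
\end{equation}
With $w=[u,v]$, the Jacobi identity yields
$[[w,v],u]-[[w,u],v]=[w,[v,u]]=0$, that is,
\begin{equation}\label{anti}
k(u,v)=-k(v,u).
\end{equation}
We write $u\odot v=\frac12(u\otimes v+v\otimes u)$ and
$u^{\otimes2}=u\otimes u$.

\section{The barycenter and the covariance of a diffusion}\label{S3}

Let $b:G\to\SG$ be smooth, let $\sigma_1,\dots,\sigma_m\in\SG$ be arbitrary,
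and let $(W^1,\dots,W^m)$ be a standard Brownian motion. Let $X$ solve
\[
\circ dX_t=X_t\Big(b(X_t)\,dt+\sum_i\sigma_i\circ dW^i_t\Big),\qquad X_0=e,
\]
up to its exit time $\tau$ from $B$, and put $\Xt_t=X_{t\wedge\tau}$. The
generator is
\[
Lf(x)=\partial_sf\big(x\exp(sb(x))\big)
+\frac12\sum_i\partial_s^2f\big(x\exp(s\sigma_i)\big).
\]
Here and below, derivatives in $s$ are taken at $s=0$. For $f$ smooth near
$\bar B$, Dynkin's formula reads
\begin{equation}\label{D}
\EE f(\Xt_t)=f(e)+\int_0^t\EE\big\{1_{\{r<\tau\}}Lf(\Xt_r)\big\}\,dr.
\end{equation}
On test functions, $L$ acts in the variable $x$. For the variable $g$ we use
$D_hF(g,x)=\partial_sF(g\exp(sh),x)$, where $h\in\SG$.

The first statement constructs the barycenter and gives the exact moment
equations; compare \cite[Theorem~1]{ABG} and \cite[Theorem~4]{YJC}. Time
derivatives are right derivatives. The proof shows that they are two-sided at
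every $t>0$ with $\PP(\tau=t)=0$.

\begin{theorem}\label{T1}
There are $T>0$ and a compact neighborhood $V\subset B$ of $e$ such that, for
$0\le t<T$, $\Xt_t$ has exactly one exponential barycenter $\SE_t$ in $V$. The
curve $\SE_t$ starts at $e$, is Lipschitz, and has a derivative $\SE_th_t$ with
$h_t\in\SG$ bounded. For each test function $F$, the mean
$\mu_t(F)=\EE F(\SE_t,\Xt_t)$ satisfies
\begin{equation}\label{exact}
\frac d{dt}\mu_t(F)=\mu_t(D_{h_t}F)
+\EE\big\{1_{\{t<\tau\}}LF(\SE_t,\Xt_t)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $K\subset\SG$ be a small closed ball centered at $0$. Put $V=\exp K$ and
$\Phi_F(t,a)=\EE F(\exp a,\Xt_t)$ for $a\in K$. By \eqref{D},
\[
\Phi_\ell(t,a)=-a+\int_0^t\psi(r,a)\,dr,
\]
where $\psi$ and $\partial_a\psi$ are bounded by some constant $M$. For small
$t$, the integral is a $\frac12$-contraction of $K$ into itself. Its unique
fixed point $a_t$ satisfies $a_0=0$ and $|a_t-a_r|\le2M|t-r|$. Set
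$\SE_t=\exp a_t$.

The map $\partial_a\Phi_F$ is jointly continuous, and the integrand in
\eqref{D} is right continuous in $r$. Hence, as $\varepsilon\downarrow0$,
\[
\begin{split}
\mu_{t+\varepsilon}(F)-\mu_t(F)={}&\partial_a\Phi_F(t,a_t)
(a_{t+\varepsilon}-a_t)\\
&+\varepsilon\,\EE\big\{1_{\{t<\tau\}}LF(\SE_t,\Xt_t)\big\}+o(\varepsilon).
\end{split}
\]
If $\PP(\tau=t)=0$, the integrand is continuous at $t$ and $\varepsilon$ may
have either sign. For $F=\ell$, the left side vanishes and
$\partial_a\Phi_\ell$ is invertible, being within $\frac12$ of $-\Id$. So
$a_t$ has a derivative. For general $F$, the same identity now gives
\eqref{exact}.\qed
\end{proof}

\begin{remark}
When the barycenter is unique, as \cite{ABG} requires, it is therefore
$\SE_t$. If the metric is bi-invariant, with distance $\rho$, and $B$ is a
regular geodesic ball, then $\SE_t$ is also the Fr\'echet mean for small $t$.
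Indeed, any minimizer $g$ of $\EE\rho^2(g,\Xt_t)$ satisfies
$\rho(e,g)\le2(\EE\rho^2(e,\Xt_t))^{1/2}\to0$. Thus $g\in V$ for small $t$, and
the first-order condition is $\EE\,\ell(g,\Xt_t)=0$. For other left-invariant
metrics, the Riemannian and group exponentials may differ. The expansions
concern the group exponential, which is the one used in \cite[Sect.~4]{ABG}.
\end{remark}

Denote the error and its covariance by $\nu_t=\ell(\SE_t,\Xt_t)$ and
$C_t=\EE\,\nu_t^{\otimes2}$. The differential and the Hessian of $b$ are
defined by
\begin{equation}\label{taylor}
b(g\exp v)=b(g)+b'_gv+\tfrac12b''_g(v,v)+O(|v|^3).
\end{equation}
In the notation of \cite{ABG}, $b'_gv=T_gb(gv)$ and
$b''_g(v,v)=\mathrm{Hess}_g\,b(gv,gv)$. Formulas \eqref{mean} and \eqref{cov}
below are those of \cite[Theorem~2]{ABG}.

\begin{theorem}\label{T2}
As $t\to0$, with $b$, $b'$ and $b''$ evaluated at $\SE_t$,
\begin{equation}\label{mean}
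h_t=b+\frac12\,\EE\Big\{b''(\nu_t,\nu_t)-[b'\nu_t,\nu_t]
+\frac18\sum_i[[[\sigma_i,\nu_t],\nu_t],\sigma_i]\Big\}+O(t^2)
\end{equation}
and
\begin{equation}\label{cov}
\begin{split}
\frac{dC_t}{dt}={}&\EE\Big\{\Big(2b'\nu_t-2[b,\nu_t]
-\frac13\sum_i[[\sigma_i,\nu_t],\sigma_i]\Big)\odot\nu_t\Big\}\\
&+\frac14\sum_i\EE\,[\sigma_i,\nu_t]^{\otimes2}
+\sum_i\sigma_i^{\otimes2}+O(t^2).
\end{split}
\end{equation}
Moreover, the sum over $i$ in \eqref{mean} has mean $O(t^2)$, so it may be
omitted.
\end{theorem}

We prove this in Section~\ref{S4}. For rotations with isotropic noise it takes
the following form.

\begin{theorem}\label{T3}
Let $G=SO(3)$ and $\sigma_i=\sigma G_i$ for $i=1,2,3$, where $\sigma>0$ and
$(G_1,G_2,G_3)$ is an orthonormal basis satisfying $[G_1,G_2]=G_3/\sqrt2$ and
its cyclic permutations. Then \eqref{cov} becomes
\begin{equation}\label{so3}
\begin{split}
\frac{dC_t}{dt}={}&\sigma^2\Id
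+2\,\EE\big\{(b'\nu_t-[b,\nu_t])\odot\nu_t\big\}\\
&-\frac{\sigma^2}3C_t+\frac{\sigma^2}8\big((\tr C_t)\Id-C_t\big)+O(t^2).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
In this basis the bracket is the cross product divided by $\sqrt2$. Hence
$\sum_i[[G_i,v],G_i]=v$ and
$\sum_i[G_i,v]^{\otimes2}=\frac12(|v|^2\Id-v^{\otimes2})$.\qed
\end{proof}

The term $-\frac{\sigma^2}3C_t$, and the factor $\sigma^2$ in the term after
it, are missing from Theorem~3 of the preprint \cite{ABG}. As a check, for
$b=0$ the right side of \eqref{so3} has trace
$\sigma^2(3-\frac1{12}\tr C_t)+O(t^2)$. This agrees with
$\frac12\Delta r^2=3-\frac1{12}r^2+O(r^4)$ for the distance $r$ to a point in
dimension $3$ and constant curvature $\frac18$.

\section{Proof of Theorem~\ref{T2}}\label{S4}

Expand a test function along the diagonal as
\[
F(g,g\exp v)=F_0(g)+F_1(g,v)+F_2(g,v)+O(|v|^3),
\]
with $F_1$ linear and $F_2$ quadratic in $v$.

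\begin{lemma}\label{L}
We have $\PP(\tau\le t)=O(t^2)$. For every test function $F$ and every
vector-valued quadratic form $q$ on $\SG$,
\begin{align}
\mu_t(F)&=F_0(\SE_t)+\EE F_2(\SE_t,\nu_t)+O(t^2),\label{R1}\\
\EE\,q(\nu_t)&=t\sum_jq(\sigma_j)+O(t^2).\label{R2}
\end{align}
\end{lemma}

\begin{proof}
Take a smooth $\chi\ge0$ that vanishes near $e$ and equals $1$ on
$\partial B$. By \eqref{D}, $\PP(\tau\le t)\le\EE\chi(\Xt_t)=O(t)$. Applying
\eqref{D} to $LF(g,\cdot)$ therefore gives
\[
\EE\big\{1_{\{r<\tau\}}LF(g,\Xt_r)\big\}=LF(g,e)+O(r),
\]
uniformly in $g\in V$. Insert this in \eqref{D} for $F(g,\cdot)$, and then take
$g=\SE_t$, which is within $O(t)$ of $e$:
\begin{equation}\label{twice}
\mu_t(F)=F(\SE_t,e)+t\,LF(e,e)+O(t^2).
\end{equation}
If $F_0$ and $F_1$ vanish identically, then $F(\SE_t,e)=O(t^2)$ and
$LF(e,e)=\sum_jF_2(e,\sigma_j)$. In that case
\[
\mu_t(F)=t\sum_jF_2(e,\sigma_j)+O(t^2).
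\]
Applied to $\chi(x)$, this gives the bound on $\tau$. Applied to
$q(\ell(g,x))$, it gives \eqref{R2}. Applied to the remainder
$F-F_0(g)-F_1(g,\ell)-F_2(g,\ell)$, it gives \eqref{R1}, because
$\EE\,\nu_t=0$.\qed
\end{proof}

Put $A_h=D_h+L$. The bound on $\tau$ turns \eqref{exact} into
\begin{equation}\label{evol}
\frac d{dt}\mu_t(F)=\mu_t(A_{h_t}F)+O(t^2).
\end{equation}
Since $A_hF$ is affine in $h$ and $h_t$ is bounded, \eqref{R1} applies to the
right side. It remains to find the constant and quadratic terms of $A_hF$ for
$F=\ell$ and $F=\ell^{\otimes2}$.

Let $J_vu=u+\frac12[v,u]+\frac1{12}[v,[v,u]]$. At $x=g\exp v$, formula
\eqref{BCH} gives, up to $O(|v|^3)$,
\begin{gather*}
D_h\ell=-J_{-v}h,\qquad \partial_s\ell(g,x\exp(su))=J_vu,\\
\tfrac12\partial_s^2\ell(g,x\exp(su))
=\tfrac1{12}[u,[u,v]]+\tfrac1{24}k(u,v).
\end{gather*}
Together with \eqref{taylor}, and with $b,b',b''$ evaluated at $g$, this yields
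\[
A_h\ell=b-h+\Lambda v+\Gamma(v)+O(|v|^3),
\]
where
\begin{align*}
\Lambda v&=b'v-\tfrac12[b+h,v]+\tfrac1{12}\sum_i[\sigma_i,[\sigma_i,v]],\\
\Gamma(v)&=\tfrac12b''(v,v)-\tfrac12[b'v,v]+\tfrac1{12}[v,[v,b-h]]
+\tfrac1{24}\sum_ik(\sigma_i,v).
\end{align*}
From now on $g=\SE_t$ and $h=h_t$.

\paragraph{The barycenter.}
Since $\mu_t(\ell)=0$ for all $t$, \eqref{evol} and \eqref{R1} give
\[
h_t=b+\EE\,\Gamma(\nu_t)+O(t^2).
\]
By \eqref{R2}, $\EE|\nu_t|^2=O(t)$. Hence $h_t-b=O(t)$, and the third term of
$\Gamma$ contributes $O(t^2)$. So does the fourth, because \eqref{R2} and the
antisymmetry \eqref{anti} give
\[
\sum_i\EE\,k(\sigma_i,\nu_t)=t\sum_{i,j}k(\sigma_i,\sigma_j)+O(t^2)=O(t^2).
\]
This proves the last assertion of the theorem. It also proves \eqref{mean},
with $\frac18$ or any other constant in front of the sum.

\paragraph{The covariance.}
By the product rule,
\[
A_h(\ell^{\otimes2})=2(A_h\ell)\odot v+\sum_i(J_v\sigma_i)^{\otimes2}
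+O(|v|^3).
\]
The constant term is $\sum_i\sigma_i^{\otimes2}$. Collecting the quadratic
terms, we get from \eqref{evol} and \eqref{R1}
\begin{equation}\label{last}
\begin{split}
\frac{dC_t}{dt}={}&\sum_i\sigma_i^{\otimes2}
+\EE\big\{(2b'\nu_t-[b+h_t,\nu_t])\odot\nu_t\big\}
+\frac14\sum_i\EE\,[\sigma_i,\nu_t]^{\otimes2}\\
&+\frac16\sum_i\EE\big\{[\sigma_i,[\sigma_i,\nu_t]]\odot\nu_t\big\}
+\frac16\sum_i\EE\big\{[\nu_t,[\nu_t,\sigma_i]]\odot\sigma_i\big\}+O(t^2).
\end{split}
\end{equation}
Replacing $h_t$ by $b$ costs $O(t)\,\EE|\nu_t|^2=O(t^2)$. By \eqref{R2}, each
of the last two sums equals
\[
t\sum_{i,j}[\sigma_i,[\sigma_i,\sigma_j]]\odot\sigma_j+O(t^2),
\]
after exchanging $i$ and $j$ in the second. We may thus replace the second by
the first. Since $[\sigma_i,[\sigma_i,v]]=-[[\sigma_i,v],\sigma_i]$, the result
is \eqref{cov}.\qed

\section{Conclusion}\label{S5}

Both expansions come from the elementary estimate \eqref{twice} and the BCH
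formula through degree four. Up to the choice of left or right conventions,
\eqref{last} is the truncated covariance equation of \cite[Theorem~5]{YJC}. For
the stopped diffusion considered here, that equation therefore has error
$O(t^2)$ and agrees with the one in \cite{ABG} to this order. The agreement
and the cancellation of the triple bracket both rest on \eqref{R2}, hence on
the deterministic starting point. We make no claim about them for a random
initial state.

\end{document}
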